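# A TWO-COORDINATE SWAP MAKES CLOSED STATE SELECTION HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feature retained in the state of a high-level model must itself be updated, and its update may require further features. Anonymous (2026) proved that this requirement makes minimum state selection NP-complete on finite tables, even for one involution and a constant response, and NP-hard on a box with quadratic features. We give a shorter proof of that theorem, including all its side conditions. The transition in our reduction exchanges two coordinates, and a selection is closed exactly when it determines the whole state. Two kinds of witness pair prove necessity, and one identity proves sufficiency. The same argument covers the finite, union-of-segments and box domains. The only external result used is the NP-completeness of Vertex Cover.

## 1 INTRODUCTION

A high-level description of a computation can run on its own only if its present state determines its next state. When prescribed semantic variables fail this test, one can add features from a library. Every added feature, however, has a successor value that must also be determined. How hard is it to find the fewest features that close the description?

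Anonymous (2026, Theorem 8) answers this question with a sharp boundary. Selection takes linear time if every state-pair constraint offers at most one feature, and is NP-complete if constraints may offer two. Hardness survives strong restrictions on the dynamics and extends to continuous domains. The proof in Appendix E of that paper, the only earlier one we know, builds a system with four kinds of label. It classifies all pairs of states with equal semantics on a union of segments and checks a quadratic update on each kind of label. It then proves sufficiency again on the box, where the selected features do not separate all states.

The static problem is classical. Davies & Russell (1994) prove NP-completeness of finding a smallest feature set that determines a given target, and Simas (2026) studies succinctly encoded versions. Froese et al. (2016) and Bläsius et al. (2022) study the choice of columns that separate all rows of a table. Our witness pairs use the standard encoding of an edge by two rows that differ at its endpoints (Bläsius et al., 2022, Lemma 6). From Anonymous (2026) we keep the reduction from Vertex Cover and the plan of forcing one feature whose update needs a cover. We also keep the devices of multiplying a hidden scalar by incident edge weights and summing features to recover it. The tractable case is Horn propagation (Dowling & Gallier, 1984). Our arguments for that case and for membership in NP are the usual ones, also used by Anonymous (2026).

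The simplification has three parts. **First,** the transition fixes all edge weights and swaps two scalars, so no paired labels are needed. **Second,** one semantic coordinate is chosen so that the forced feature and any vertex cover determine the state everywhere on the box. Closure then holds on every invariant subdomain, which removes both the classification of pairs and the separate box argument. **Third,** quadratic updates follow by interpolation, with no cases to check.

## 2 THE SELECTION PROBLEM

### 2.1 SYSTEMS AND ADMISSIBLE SELECTORS

We use the setting of Anonymous (2026). A system has finitely many types $\sigma$, with domains $X_\sigma$, and finitely many transitions $F:X_\sigma\to X_\tau$. Each type has a vector-valued semantic map $s_\sigma$, a finite library of scalar features $(f_j)_{j\in L_\sigma}$, and possibly a scalar response $r_\sigma$. The index sets $L_\sigma$ are disjoint. A *selector* is a set $J$ of feature indices, and its *extractor* at type $\sigma$ is
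$$\alpha^J_\sigma=\big(s_\sigma,(f_j)_{j\in J\cap L_\sigma}\big).$$
We omit $\sigma$ when there is one type.

**Definition 1** (Admissibility)**.** A selector $J$ is *admissible* if every transition satisfies $\alpha^J_\tau\circ F=g\circ\alpha^J_\sigma$ for some map $g$, called an *update*, and every response $r_\sigma$ is a function of $\alpha^J_\sigma$.

A map factors through $\alpha^J_\sigma$ exactly when it is constant on the fibers of $\alpha^J_\sigma$. Admissibility therefore means that, for all transitions and responses,
$$\alpha^J_\sigma(p)=\alpha^J_\sigma(p')\ \Longrightarrow\ \alpha^J_\tau(F(p))=\alpha^J_\tau(F(p'))\ \text{ and }\ r_\sigma(p)=r_\sigma(p').\tag{1}$$
The *selection problem* asks, given a system and an integer $k$, whether some admissible selector has at most $k$ elements.

### 2.2 STATE-PAIR CLAUSES

Let $b_j$ stand for the statement $j\in J$. Two states $p,p'\in X_\sigma$ with equal semantics have the *distinguishing set*
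$$\Delta=\{j\in L_\sigma:f_j(p)\ne f_j(p')\}.$$
If their responses or successor semantics differ, they give the *mandatory* clause $\bigvee_{j\in\Delta}b_j$. If their successors differ in a feature $f_i$, they give the *conditional* clause $b_i\Rightarrow\bigvee_{j\in\Delta}b_j$. An empty disjunction is false.

The two states have the same extracted value exactly when $J\cap\Delta=\varnothing$. A violated clause is thus the same thing as a violation of (1), and $J$ is admissible exactly when it satisfies all clauses.

## 3 COMPLEXITY OF MINIMUM CLOSED STATE

### 3.1 THE BOUNDARY BETWEEN ONE AND TWO FEATURES

**Theorem 2** (Complexity boundary; Anonymous, 2026, Theorem 8)**.**

1. *The selection problem is NP-complete for explicit finite rational tables. It remains NP-hard under all of the following restrictions together:*
   - *there is one type, the response is constant, and the only transition is an involution;*
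   - *the mandatory clauses are jointly equivalent to one unit clause $b_0$;*
   - *all distinguishing sets have at most two elements;*
   - *the empty selector becomes admissible if the transition is changed to the identity.*
2. *For functions given as polynomials, the problem is NP-hard with a full-dimensional rational box as domain, a linear involution as transition, and semantics and features of degree at most two.*
3. *The hard finite instances are restrictions of the box instances and extend to compact unions of segments. On the finite and segment domains, each admissible selector has a polynomial update of degree at most two.*
4. *If the state-pair clauses are given explicitly and all their distinguishing sets have at most one element, then one can find the least admissible selector, or report that no selector is admissible, in time linear in their total length.*

Appendix A proves the hardness statements and part 3 from the construction below. Appendix B proves membership in NP and part 4.

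### 3.2 WHEN CLOSURE REQUIRES THE WHOLE STATE

Let $(V,E)$ be a simple graph with $V=\{1,\dots,n\}$. A state is a triple $(a,x,y)$ in the cube $X_{\rm box}=[0,1]^E\times[0,1]^2$. The transition, response and semantics are
$$F(a,x,y)=(a,y,x),\qquad r=0,\qquad s=(a,q),\quad\text{where } q=\Big(1-\sum_{e\in E}a_e\Big)x.\tag{2}$$
The features are
$$f_0=y,\qquad f_i=x\sum_{e\ni i}a_e+y\,h_i(a)\quad(i\in V),\quad\text{where } h_i(a)=\sum_{e:\,\max e=i}a_e.\tag{3}$$
The terms $y\,h_i(a)$ serve only to keep the finite distinguishing sets small.

Let $A\subseteq[0,1]^E$ consist of the origin and the standard basis vectors $\mathbf 1_e$. Define
$$X_{\rm fin}=A\times\{(0,0),(1,0),(0,1)\},\qquad X_{\rm seg}=A\times\{(x,y)\in[0,1]^2:xy=0\}.$$
The domains $X_{\rm fin}\subseteq X_{\rm seg}\subseteq X_{\rm box}$ are all invariant under $F$, and $X_{\rm seg}$ is a finite union of closed segments.

**Lemma 3** (Closure, covers and injectivity)**.** *On any $F$-invariant domain $X$ with $X_{\rm fin}\subseteq X\subseteq X_{\rm box}$, the following are equivalent:*

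- *(a) $J$ is admissible;*
- *(b) $0\in J$ and $J\cap V$ is a vertex cover;*
- *(c) $\alpha^J$ is injective on $X$.*

Updating $q$ requires $y$, and updating $y$ requires $x$. At $a=\mathbf 1_e$, only the endpoints of $e$ reveal $x$. Once $a$, $x$ and $y$ are known, every successor value is known too. Appendix A gives the proof.

## 4 SCOPE AND CONCLUSION

The theorem is due to Anonymous (2026), and our contribution is the reduction and its proof. As in the original statement, the bound on distinguishing sets is asserted only for the finite domain, and quadratic updates only for the finite and segment domains. Table 1 compares the two reductions.

Table 1: The two reductions for a graph with $m$ edges.

| | Anonymous (2026) | This paper |
|---|---|---|
| Transition | $m+1$ coordinate swaps | one coordinate swap |
| Box dimension | $2m+3$ | $m+2$ |
| Finite states | $4m+4$ | $3m+3$ |
| Admissible extractors on the box | not injective | injective |
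| Sufficiency of a cover | classification of pairs, then a separate box argument | one identity for all domains |
| Quadratic updates | formulas checked on four kinds of label | interpolation |

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs are written out in Appendices A and B and have not been checked in a proof assistant.

## REFERENCES

Anonymous. Counterexample-guided discovery of executable semantic state abstractions. Manuscript under review for ICLR 2027, 2026.

Thomas Bläsius, Tobias Friedrich, and Martin Schirneck. The complexity of dependency detection and discovery in relational databases. *Theoretical Computer Science*, 900:79–96, 2022. arXiv:2103.13331.

Scott Davies and Stuart Russell. NP-completeness of searches for smallest possible feature sets. In *AAAI Fall Symposium on Relevance*, 1994.

William F. Dowling and Jean H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming*, 1(3):267–284, 1984.

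Vincent Froese, René van Bevern, Rolf Niedermeier, and Manuel Sorge. Exploiting hidden structure in selecting dimensions that distinguish vectors. *Journal of Computer and System Sciences*, 82(3):521–535, 2016. arXiv:1512.01150.

Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103, 1972.

Tristan Simas. Less is harder than more: Proving unnecessary complexity. arXiv:2603.14689, 2026.

## A THE SWAP REDUCTION

For $a\in A$, formulas (2) and (3) reduce to the following, where $e=\{u,v\}$ with $u<v$. Features not listed are zero.
$$\begin{aligned}
a=0:&\qquad q=x,\quad f_0=y;\\
a=\mathbf 1_e:&\qquad q=0,\quad f_0=y,\quad f_u=x,\quad f_v=x+y.
\end{aligned}\tag{4}$$

### A.1 PROOF OF LEMMA 3

*Proof.* (a)⇒(b). The states $(0,0,0)$ and $(0,0,1)$ have equal semantics and distinguishing set $\{0\}$. Their successors differ in $q$, so $0\in J$. For an edge $e$, the states $(\mathbf 1_e,0,0)$ and $(\mathbf 1_e,1,0)$ have equal semantics and distinguishing set $e$. Their successors differ in the selected feature $f_0$, so $J$ meets $e$.

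(b)⇒(c). The extractor contains $a$ and $y=f_0$. With $C=J\cap V$, it also determines
$$q+\sum_{i\in C}\big(f_i-y\,h_i(a)\big)=\Big(1+\sum_{e\in E}\big(|e\cap C|-1\big)a_e\Big)\,x.\tag{5}$$
Since $C$ meets every edge and every $a_e\ge0$, the coefficient of $x$ is at least $1$. Hence the extractor determines $x$.

(c)⇒(a). An injective extractor satisfies (1). □

### A.2 PROOF OF THEOREM 2: HARDNESS AND UPDATES

*Proof.* **Hardness.** Deciding whether a graph has a vertex cover of size at most $k$ is NP-complete (Karp, 1972). By Lemma 3, on each of the three domains, such a cover exists exactly when there is an admissible selector of size at most $k+1$. The polynomials (2) and (3), and their tables on the $3|E|+3$ states of $X_{\rm fin}$, can be written in polynomial time. There is one type, $r$ is constant, $F$ is a linear involution, and all degrees are at most two. This proves part 2 and NP-hardness for finite tables.

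**The remaining restrictions in part 1.** The successor semantics $s\circ F=\big(a,(1-\sum_e a_e)y\big)$ depend only on $a$ and $f_0$, so every mandatory clause contains $b_0$. The first pair in Appendix A.1 gives the clause $b_0$ itself. The mandatory clauses are therefore jointly equivalent to $b_0$.

Two states of $X_{\rm fin}$ with equal semantics share $a$. If $a=0$, the only feature that can differ is $f_0$. If $a=\mathbf 1_e$, then by (4) the triple $(f_0,f_u,f_v)$ takes the values $(0,0,0)$, $(0,1,1)$ and $(1,0,1)$, any two of which differ in two places. All distinguishing sets thus have at most two elements.

Under the identity transition, the empty selector satisfies (1) because $r$ is constant.

**Part 3.** Let $J$ be admissible on $X_{\rm fin}$ or $X_{\rm seg}$. It satisfies condition (b) of Lemma 3, so $\alpha^J$ is injective on $X_{\rm box}$. With $w=(x,y)^{\mathsf T}$, formulas (2) and (3) give $\alpha^J(a,w)=(a,B_aw)$ for a matrix $B_a$. By injectivity, $B_a$ has a left inverse $K_a$. Let $P$ exchange the two entries of $w$, put $M_a=B_aPK_a$ for $a\in A$, and define
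$$g(a,z)=\Big(a,\ M_0z+\sum_{e\in E}a_e\,(M_{\mathbf 1_e}-M_0)\,z\Big).$$
This polynomial has degree at most two and equals $(a,M_az)$ whenever $a\in A$. For such $a$,
$$g\big(\alpha^J(a,w)\big)=(a,B_aPw)=\alpha^J\big(F(a,w)\big),$$
so $g$ is an update on both domains. □

## B THE UPPER BOUNDS IN THEOREM 2

*Proof.* **Membership in NP.** Given $J$, check $|J|\le k$ and test (1) for every pair of listed states, every transition and every response. This takes polynomially many comparisons of table entries, which completes part 1.

**Part 4.** By Section 2.2, the admissible selectors are the satisfying assignments of the clauses. When all distinguishing sets have at most one element, each clause is an implication from $\top$ or a variable to $\bot$ or a variable. View these implications as arcs, and compute in linear time the set $R$ reachable from $\top$.

Every satisfying assignment makes all members of $R$ true, so none exists if $\bot\in R$. Otherwise, make exactly the variables in $R$ true. No arc leaves $R$, so this assignment satisfies every clause. Its selector is admissible and is contained in every admissible selector. □
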